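\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fL}{\mathfrak L}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\wt}{\widetilde}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Small-time control of Schr\"odinger equations\\ with an unknown magnetic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

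\begin{document}
\maketitle

\begin{abstract}
We consider bilinear Schr\"odinger equations on $\T^d$ and $\R^d$ with a magnetic drift, driven by one of three finite families of electric potentials, and we ask what a single control can do to many magnetic potentials $A$ at once. Let $A$ range in a compact, locally equi-Lipschitz set of scalar or Hermitian matrix potentials. We prove that a strongly continuous family of unitary operators indexed by $A$ can be approximated by propagators in arbitrarily small time (strongly, uniformly in $A$, up to a common phase) if and only if it is gauge covariant. For scalar potentials we then determine which continuous families of states, and which continuous covariant families of finite-rank projections, can be steered to one another. For projections, the only obstruction is the isomorphism class of a vector bundle. For Bloch bands in dimension at most three, it reduces to the Chern numbers.
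\end{abstract}

\section{Introduction}

\subsection{The model}

Let $M$ be $\R^d$ or $\T^d=\R^d/2\pi\Z^d$, let $r\geq1$, and let $\cH=L^2(M,\C^r)$. We study the equation
\begin{equation}\label{eq:S}
i\partial_t\psi=\Big(-\Delta_A+V(x)+\sum_{j=1}^m u_j(t)W_j(x)\Big)\psi,
\qquad \Delta_A=\sum_{j=1}^d(\partial_j-iA_j)^2 .
\end{equation}
The magnetic potential $A=(A_1,\dots,A_d)$ belongs to the space $\cA$ of $d$-tuples of locally Lipschitz maps from $M$ to the Hermitian $r\times r$ matrices. We give $\cA$ the topology of locally uniform convergence. Ordinary magnetic fields correspond to $r=1$, and $r=2$ includes spin-orbit couplings. The electric potentials are scalar. We assume that
\begin{equation}\label{eq:V}
V\in L^\infty_{\rm loc}(M,\R),\qquad\text{and}\quad V(x)\geq -c(1+|x|^2)\ \text{ for some $c$ if } M=\R^d .
\end{equation}
Throughout the article, the control potentials $W_j$ are one of the following families.
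\begin{itemize}
\item[(T)] $M=\T^d$, with the functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$ for $k\in\{e_1,\dots,e_{d-1},e_1+\dots+e_d\}$. Here $(e_j)$ is the canonical basis.
\item[(G)] $M=\R^d$, with the functions $x_1,\dots,x_d$ and $e^{-|x|^2/2}$.
\item[(Q)] $M=\R^d$, with the functions $|x|^2$ and $W\in\mathcal D$. Here $\mathcal D$ is a dense $G_\delta$ subset of $L^\infty(\R^d,\R)$ that depends only on $d$ and is defined in Section~\ref{sec:phases}.
\end{itemize}
Controls $u:[0,T]\to\R^m$ are piecewise constant. The propagator of \eqref{eq:S} on $[0,T]$ is then a well-defined unitary operator $U_A(T,u)$ (Proposition~\ref{prop:wp}).

These are the three types of systems considered by E.~Pozzoli in \cite{Po}. For $r=1$ and a given $A\in C^1$, he proves that any state can be steered close to any other in arbitrarily small time. In case (Q) he assumes $A\cdot x=0$ and takes $W$ in a dense set. His construction for (T) and (G) uses the knowledge of $A$, since the magnetic phase gained during each motion is cancelled by an electric pulse built from $A$.

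We ask what can be done when the control is not allowed to depend on $A$. Can one control perform the same task for all magnetic fields? Can it perform a different, prescribed task for each of them?

\begin{definition}
An \textbf{ensemble} is a nonempty compact set $K\subset\cA$ whose elements have uniformly bounded Lipschitz constants on each compact subset of $M$. A family $L=(L_A)_{A\in K}$ of bounded operators on $\cH$ is \textbf{continuous} if $A\mapsto L_A\psi$ is continuous for every $\psi\in\cH$.

A continuous family $L$ of unitary operators is \textbf{uniformly approximately reachable} if there are times $T_n$, controls $u_n$ and real numbers $\theta_n$, all independent of $A$, such that
$$\sup_{A\in K}\big\|e^{i\theta_n}U_A(T_n,u_n)\psi-L_A\psi\big\|\longrightarrow0\qquad\text{for every }\psi\in\cH .$$
If one can take $T_n\to0$, we say that $L$ is \textbf{uniformly STAR} (small-time approximately reachable).
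\end{definition}

Ensembles may be infinite-dimensional. By the Arzel\`a--Ascoli theorem, every ball $\{\|A\|_{W^{1,\infty}}\leq R\}$ is an ensemble.

\subsection{Bibliographic comments}

For $A=0$, the small-time control of phases is due to A.~Duca and V.~Nersesyan on $\T^d$ \cite{DN}, and to A.~Duca and E.~Pozzoli on $\R^d$ \cite{DP}. K.~Beauchard and E.~Pozzoli obtained small-time global approximate controllability, first by dilations \cite{BP1} and then by gradient flows and diffeomorphisms \cite{BP2}. These results were extended to magnetic drifts in \cite{Po}, and to compact homogeneous spaces by H.~Parada \cite{Pa}. All of them concern one equation at a time. For the simultaneous control of finitely many states in large time, see \cite{BCCS,MN}.

The control of a continuum of quantum systems by one input goes back to J.-S.~Li and N.~Khaneja \cite{LK}, who combined Lie brackets with polynomial approximation in the parameter. See \cite{BCR,ABS,LBS} for further results on families of finite-dimensional systems. For families of Schr\"odinger PDEs, the closest results that we know are the following two. T.~Chambrion \cite{Ch} controls the populations of two eigenstates, uniformly in the strength of the coupling. N.~Augier, U.~Boscain and M.~Sigalotti \cite{AuBS} transfer populations adiabatically through conical intersections. Both works use large times, eigenvectors and finitely many parameters.

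Finally, it is known in physics that unitary evolutions conserve the Chern number of a Bloch band, see L.~D'Alessio and M.~Rigol \cite{DR}. Theorem~\ref{thm:bundles} below contains a converse.

\subsection{Results}

\subsubsection{Families of propagators}

We write $\nabla_A=\nabla-iA$, and $\Mat_r$ for the complex $r\times r$ matrices.

\begin{definition}
An \textbf{intertwiner} from $A$ to $A'$ is a map $g\in C^1(M,\Mat_r)$ such that $\nabla_{A'}\circ g=g\circ\nabla_A$, that is,
\begin{equation}\label{eq:int}
\partial_jg=iA'_jg-igA_j,\qquad j=1,\dots,d .
\end{equation}
A family $(L_A)_{A\in K}$ is \textbf{covariant} if $L_{A'}\,g=g\,L_A$ for all $A,A'\in K$ and every intertwiner $g$ from $A$ to $A'$.
\end{definition}

By \eqref{eq:int}, $\mathrm{tr}(g^*g)$ is constant, so $g$ acts boundedly on $\cH$. For $r=1$, the intertwiners with $|g|=1$ are the \emph{gauge transformations}: locally $g=e^{i\chi}$ and $A'=A+\nabla\chi$. Every nonzero intertwiner is then a constant multiple of one of these. Our main result is that covariance is the only relation between the propagators.

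\begin{theorem}\label{thm:main}
Assume \eqref{eq:V} and one of {\rm (T), (G), (Q)}. Let $K$ be an ensemble and let $L=(L_A)_{A\in K}$ be a continuous family of unitary operators. The following are equivalent:
\begin{enumerate}
\item[(i)] $L$ is uniformly STAR;
\item[(ii)] $L$ is uniformly approximately reachable;
\item[(iii)] $L$ is covariant.
\end{enumerate}
\end{theorem}

In particular, if $r=1$ and no two elements of $K$ are gauge equivalent, then \emph{every} continuous family of unitary operators is uniformly STAR. The electric drift behaves in the opposite way. Adding a bounded potential $V'$ changes the propagator by at most $T\|V'\|_\infty$ in norm, so no fast control can distinguish $V$ from $V+V'$.

For an example with $r=2$, take the Rashba coupling $A=\alpha(\sigma_2,-\sigma_1)$ on $\R^2$, where the $\sigma_j$ are the Pauli matrices and $\alpha$ ranges in a compact interval of $(0,\infty)$. Equating the mixed derivatives in \eqref{eq:int} gives $\alpha'^2\sigma_3g=\alpha^2g\sigma_3$. So $g\neq0$ forces $\alpha=\alpha'$ and $g$ diagonal, and then \eqref{eq:int} forces $g$ to be a constant scalar. Hence any unitary operator on $L^2(\R^2,\C^2)$, for instance a spin flip, is approximated in small time by scalar controls that do not depend on $\alpha$.

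The next statement gives one sequence of controls for an unbounded set of potentials. For a piecewise $C^1$ path $\gamma:[0,1]\to M$, the parallel transport $h_A(\gamma)$ is the unitary matrix $h(1)$, where
$$\dot h=i\,(A(\gamma)\cdot\dot\gamma)\,h,\qquad h(0)=I .$$
We define an open set $\Omega\subset M$ of full measure, a diffeomorphism $\Phi:\R^d\to\Omega$ and a gradient vector field $X$ as follows:
$$
\begin{array}{llll}
M=\R^d: & \Omega=\R^d, & \Phi(y)=y, & X(x)=x;\\[2pt]
M=\T^d: & \Omega=(-\pi,\pi)^d, & \Phi(y)=\big(2\arctan(y_j/2)\big)_j, & X(x)=(\sin x_j)_j .
\end{array}
$$
In both cases the flow of $X$ at time $t$ maps $\Phi(y)$ to $\Phi(e^ty)$. The \emph{radial gauge} is the operator of multiplication by
\begin{equation}\label{eq:G}
G_A(\Phi(y)):=h_A\big(s\mapsto\Phi(sy)\big).
\end{equation}
On $\R^d$ with $r=1$, this is $G_A(x)=\exp\big(i\int_0^1A(sx)\cdot x\,ds\big)$.

\begin{theorem}\label{thm:universal}
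Assume \eqref{eq:V} and one of {\rm (T), (G), (Q)}. Let $L$ be a unitary operator on $L^2(M,\C)$, acting componentwise on $\cH$. There are times $T_n\to0$, controls $u_n$ and real numbers $\theta_n$ such that
$$e^{i\theta_n}U_A(T_n,u_n)\longrightarrow G_A\,L\,G_A^{-1}\quad\text{strongly}$$
for every $A\in\cA$ if $M=\T^d$, and for every $A\in\cA$ whose first derivatives grow at most polynomially if $M=\R^d$. The limit equals $L$ for all such $A$ with $A\cdot X=0$.
\end{theorem}

\subsubsection{Families of states}

In the next two theorems $r=1$. We denote by $\mathcal S$ the unit sphere of $\cH$.

\begin{theorem}\label{thm:states}
Assume \eqref{eq:V}, one of {\rm (T), (G), (Q)}, and $r=1$. Let $K$ be an ensemble and let $\psi^0,\psi^1:K\to\mathcal S$ be continuous. The following are equivalent:
\begin{enumerate}
\item[(i)] for every $\varepsilon>0$ there are $T\leq\varepsilon$, a control $u$ and $\theta\in\R$ such that
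$$\sup_{A\in K}\|U_A(T,u)\psi^0_A-e^{i\theta}\psi^1_A\|<\varepsilon;$$
\item[(ii)] the same holds with no restriction on $T$;
\item[(iii)] $\langle g\psi^0_A,\psi^0_{A'}\rangle=\langle g\psi^1_A,\psi^1_{A'}\rangle$ for all $A,A'\in K$ and every gauge transformation $g$ from $A$ to $A'$.
\end{enumerate}
\end{theorem}

Condition (iii) is automatic if no two elements of $K$ are gauge equivalent. One control can then send a fixed state to a fixed target whatever the field. Another can send it to a narrow wave packet centred at $F(A)$, for any continuous map $F:K\to M$, so that the position of the particle records the field.

\subsubsection{A topological obstruction}

If the target is prescribed only up to an $A$-dependent phase, it is a family of rank-one projections. Such a family need not come from a continuous family of states. Write $A\sim A'$ for gauge equivalence. The quotient $K/\!\sim$ is a compact Hausdorff space. If $P$ is a norm-continuous covariant family of orthogonal projections of rank $N$, the ranges of the operators $G_A^{-1}P_AG_A$ form a complex vector bundle $\mathcal E(P)$ over $K/\!\sim$ (see Section~\ref{sec:states}).

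\begin{theorem}\label{thm:bundles}
Assume \eqref{eq:V}, one of {\rm (T), (G), (Q)}, and $r=1$. Let $K$ be an ensemble and let $P^0,P^1$ be norm-continuous covariant families of orthogonal projections of the same finite rank $N$. The following are equivalent:
\begin{enumerate}
\item[(i)] for every $\varepsilon>0$ there are $T\leq\varepsilon$ and a control $u$ such that
$$\sup_{A\in K}\|U_A(T,u)P^0_AU_A(T,u)^{-1}-P^1_A\|<\varepsilon;$$
\item[(ii)] for some $T$ and $u$, one has $\|U_A(T,u)P^0_AU_A(T,u)^{-1}-P^1_A\|<1$ for all $A\in K$;
\item[(iii)] the bundles $\mathcal E(P^0)$ and $\mathcal E(P^1)$ are isomorphic.
\end{enumerate}
\end{theorem}

\emph{Uniform fields.} On $\R^3$, let $K=\{x\mapsto x\times\omega:\ |\omega|=1\}$, which is a $2$-sphere. Let $P^0$ be constant of rank one. Let $P^1_\omega$ project onto the complex line
$$\big\{x\cdot(\zeta+i\,\omega\times\zeta)\,e^{-|x|^2}:\ \zeta\in\R^3,\ \zeta\perp\omega\big\},$$
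whose elements have angular momentum one about the axis $\omega$. As a real bundle, $\mathcal E(P^1)$ is the tangent bundle of the sphere, so it is nontrivial. Hence, for every control, there is a direction $\omega$ for which the final state is \emph{orthogonal} to the target. If any open cap of directions is removed from $K$, the transfer is possible with arbitrary precision in arbitrarily small time.

\emph{Bloch bands.} In case (T), let $K=[0,1]^d$, regarded as a set of constant potentials. Then $K/\!\sim$ is the Brillouin torus $\R^d/\Z^d$. The ensemble \eqref{eq:S} is the Bloch decomposition of the non-magnetic equation on $\R^d$ with the periodic potentials $V$ and $W_j$. For $d\leq3$, complex vector bundles of given rank over a $d$-torus are classified by their Chern numbers. So a band of rank $N$ can be steered to another one, uniformly in the quasi-momentum and in small time, if and only if their Chern numbers agree.

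\medskip

The proof of Theorem~\ref{thm:main} starts with the control of phases and gradient flows from \cite{DN,DP,BP2,Po}, which we make uniform in $A$ by leaving the magnetic phases uncancelled. Next we concentrate the state near one point, where $A$ has no effect, by the dilation argument of \cite{BP1,Po}. This gives the Fourier transform in the radial gauge, also on the torus. In the spirit of \cite{LB}, it then gives every $A$-independent scalar unitary operator in that gauge. Comparing these operators with the gradient flows isolates the holonomies of $A$. The holonomies generate a $C^*$-algebra of functions of $A$, and a Stone--Weierstrass theorem takes the place of the polynomial approximation of \cite{LK}. The argument gives no bound on the size of the controls.

\subsection{Structure of the article}

Section~\ref{sec:notions} collects notation and tools. Section~\ref{sec:wp} proves that covariance is necessary. Section~\ref{sec:phases} treats phases and gradient flows. Theorem~\ref{thm:universal} is proved in Section~\ref{sec:radial}, Theorem~\ref{thm:main} in Section~\ref{sec:main}, and Theorems~\ref{thm:states} and~\ref{thm:bundles} in Section~\ref{sec:states}.

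\section{Some control notions for ensembles}\label{sec:notions}

We fix an ensemble $K$ and write $H_A=-\Delta_A+V$. Since
$$-\Delta_A=-\Delta+2iA\cdot\nabla+i\,\mathrm{div}A+\sum_jA_j^2,$$
the coefficients of $H_A$ are locally bounded, uniformly in $A\in K$. We omit the index $A$ to denote a whole family, and we regard a single operator as a constant family.

\begin{proposition}\label{prop:wp}
Let $Q$ satisfy \eqref{eq:V}. For every $A\in\cA$, the operator $-\Delta_A+Q$ is essentially self-adjoint on $C^\infty_c(M,\C^r)$. For every $t$, the family $(e^{-it(-\Delta_A+Q)})_{A\in K}$ is continuous and covariant.
\end{proposition}

This is proved in Section~\ref{sec:wp}. It applies to $Q=V+\sum_ju_jW_j$ for every $u\in\R^m$.

Let $\cU$ be the group of continuous families of unitary operators. We say that $L^n\to L$ in $\cU$ if $\sup_A\|(L^n_A-L_A)\psi\|\to0$ for every $\psi$. This topology is metrizable, and the convergence is automatically uniform for $\psi$ in a compact set. Since $K$ is compact,
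\begin{equation}\label{eq:cc}
L^n\to L\text{ in }\cU\quad\Longleftrightarrow\quad L^n_{A_n}\to L_A\text{ strongly whenever }A_n\to A\text{ in }K .
\end{equation}
In particular, products and inverses are continuous in $\cU$.

Let $\cR_T$ be the closure in $\cU$ of the set of families $e^{i\theta}U(T',u)$ with $T'\leq T$. The set of uniformly STAR families is $\cR=\bigcap_{T>0}\cR_T$. Concatenating controls gives $\cR_T\cR_{T'}\subset\cR_{T+T'}$. This yields the following uniform version of \cite[Lemma~7]{BP1}.

\begin{lemma}\label{lem:semigroup}
The set $\cR$ is a closed subsemigroup of $\cU$, and $\cR^\times:=\cR\cap\cR^{-1}$ is a closed subgroup. Suppose that $L^n\to L$ in $\cU$, where each $L^n$ is a finite product of elements of $\cR$ and of propagators of total duration $T_n\to0$. Then $L\in\cR$.
\end{lemma}

We use the approximation theorems of Trotter--Kato and Chernoff in the following form.

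\begin{proposition}[{\cite[Chapter~1, Theorems~6.1 and~6.5]{EK}}]\label{prop:TK}
Let $B$ be a self-adjoint operator with core $D$.
\begin{enumerate}
\item If the $B_n$ are self-adjoint, $D\subset D(B_n)$, and $B_n\xi\to B\xi$ for every $\xi\in D$, then $e^{-itB_n}\to e^{-itB}$ strongly for every $t$.
\item If the $F_n$ are unitary, $N_n\to\infty$ are integers, and $N_n(F_n-I)\xi\to-iB\xi$ for every $\xi\in D$, then $F_n^{N_n}\to e^{-iB}$ strongly.
\end{enumerate}
\end{proposition}

Let $f$ be a smooth, globally Lipschitz vector field with flow $\phi^t_f$. Let $\gamma_{x,t}$ be the trajectory from $x$ to $\phi_f^t(x)$. The \emph{covariant flow} of $f$ is the unitary group
\begin{equation}\label{eq:flow}
(\cL^t_{f,A}\psi)(x)=\big(\det D\phi^t_f(x)\big)^{1/2}\,h_A(\gamma_{x,t})^{-1}\,\psi(\phi^t_f(x)).
\end{equation}
The family $\cL^t_f$ belongs to $\cU$, by dominated convergence. On $C_c^\infty$, the generator of \eqref{eq:flow} is
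$$\cT_{f,A}=f\cdot\nabla_A+\tfrac12\,\mathrm{div}f .$$
The compactly supported $H^1$ functions lie in the closure of $C^\infty_c$ for the graph norm. They are preserved by \eqref{eq:flow}, because $x\mapsto h_A(\gamma_{x,t})$ is locally Lipschitz. Hence they form a core of the generator, and so does $C_c^\infty$.

\section{Necessity of covariance}\label{sec:wp}

\begin{proof}[Proof of Proposition~\ref{prop:wp}]
Write $B_A=-\Delta_A+Q$ and let $z=\pm i$.

\step{Step 1: A local estimate.} Let $\psi,F\in\cH$ satisfy $(B_A-z)\psi=F$ in the sense of distributions. Then $\Delta\psi\in H^{-1}_{\rm loc}$, so $\psi\in H^1_{\rm loc}$. It follows that $\Delta\psi\in L^2_{\rm loc}$, so $\psi\in H^2_{\rm loc}$.

On $\R^d$, let $\chi_R=\chi(\cdot/R)$ for $R\geq1$, where $\chi\in C_c^\infty(\R^d,[0,1])$ equals $1$ on the unit ball. On $\T^d$, let $\chi_R=1$. Integration by parts gives
\begin{equation}\label{eq:energy}
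\langle F,\chi_R^2\psi\rangle=\|\chi_R\nabla_A\psi\|^2+2\langle\chi_R\nabla_A\psi,\psi\nabla\chi_R\rangle+\int(Q-z)\chi_R^2|\psi|^2 .
\end{equation}
Taking real parts and using \eqref{eq:V}, we get, with $C$ independent of $A$ and $R$,
\begin{equation}\label{eq:cacc}
\|\chi_R\nabla_A\psi\|\leq CR\,(\|\psi\|+\|F\|).
\end{equation}

\step{Step 2: Essential self-adjointness.} Let $F=0$. The imaginary part of \eqref{eq:energy}, together with \eqref{eq:cacc}, gives
$$\|\chi_R\psi\|^2\leq2CR\,\|\psi\|\,\|\psi\nabla\chi_R\| .$$
The right-hand side vanishes on $\T^d$. On $\R^d$ it is at most $C'\|\psi\|\,\|\psi\|_{L^2(|x|\geq R)}$, which tends to $0$ as $R\to\infty$. Thus $\psi=0$. So $B_A$ is essentially self-adjoint, and its closure has domain $\{\psi\in\cH:B_A\psi\in\cH\}\subset H^2_{\rm loc}$.

\step{Step 3: Continuity.} Let $A_n\to A$, $F\in\cH$ and $\psi_n=(B_{A_n}-z)^{-1}F$. This sequence is bounded in $\cH$, and in $H^1_{\rm loc}$ by \eqref{eq:cacc}. For $\xi\in C_c^\infty$ we may therefore pass to the limit along subsequences in
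$$\langle\nabla_{A_n}\psi_n,\nabla_{A_n}\xi\rangle+\langle(Q-z)\psi_n,\xi\rangle=\langle F,\xi\rangle .$$
By Step 2, $\psi_n$ converges weakly to $\psi=(B_A-z)^{-1}F$. Moreover
$$\|\psi_n\|^2=|\mathrm{Im}\langle F,\psi_n\rangle|\longrightarrow|\mathrm{Im}\langle F,\psi\rangle|=\|\psi\|^2 .$$
So the resolvents converge strongly, and hence the unitary groups do too \cite[Theorem~VIII.21]{RS}.

\step{Step 4: Covariance.} An intertwiner $g$ from $A$ to $A'$ is bounded, and it belongs to $W^{2,\infty}_{\rm loc}$ by \eqref{eq:int}. Since $Q$ is scalar, $B_{A'}g\psi=gB_A\psi$ for $\psi\in H^2_{\rm loc}$. By Step 2, $g$ maps $D(B_A)$ into $D(B_{A'})$. It therefore intertwines the two unitary groups.
\end{proof}

Covariance is preserved by products, by constant phases and by strong limits. This proves (ii)$\Rightarrow$(iii) in Theorem~\ref{thm:main}. The implication (i)$\Rightarrow$(ii) is trivial.

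\section{Uniform control of phases and gradient flows}\label{sec:phases}

Let $\cP$ be the set of measurable functions $\varphi:M\to\R$ such that $e^{is\varphi}\in\cR$ for all $s\in\R$. It is a vector space that contains the constants. By dominated convergence, it is stable under almost everywhere limits of sequences.

\begin{lemma}\label{lem:brackets}
The following properties hold.
\begin{enumerate}
\item Each $W_j$ belongs to $\cP$.
\item If $\varphi\in\cP$ is smooth, then $e^{-is|\nabla\varphi|^2}\in\cR$ for every $s\geq0$.
\item If $\varphi\in\cP$ is smooth, $|\nabla\varphi|^2\in\cP$, and $f=\nabla\varphi$ is globally Lipschitz, then $\cL^t_f\in\cR^\times$ for every $t\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cc} and Lemma~\ref{lem:semigroup}, it suffices to prove each convergence below along an arbitrary sequence $A_n\to A$ in $K$. Recall that $C_c^\infty$ is a core for the multiplication by any real $L^\infty_{\rm loc}$ function.

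\step{1.} The operator $e^{-i(H_{A_n}/n-sW_j)}$ is the propagator of a constant control of duration $1/n$. It converges to $e^{isW_j}$ by Proposition~\ref{prop:TK}.1.

\step{2.} For $\lambda\in\R$ we have, on $C_c^\infty$,
\begin{equation}\label{eq:conj}
e^{i\lambda\varphi}H_Ae^{-i\lambda\varphi}=H_A+2i\lambda\,\cT_{\nabla\varphi,A}+\lambda^2|\nabla\varphi|^2 .
\end{equation}
Hence $e^{in\varphi}e^{-isH_{A_n}/n^2}e^{-in\varphi}\to e^{-is|\nabla\varphi|^2}$, by Proposition~\ref{prop:TK}.1.

\step{3.} Replacing $\varphi$ by $t\varphi$, it suffices to show that $\cL^1_f\in\cR$. Let $q_n=n|\nabla\varphi|^2/4$ and
$$B_n=\tfrac1n\,e^{in\varphi/2}H_{A_n}e^{-in\varphi/2}.$$
By \eqref{eq:conj}, $B_n-q_n=H_{A_n}/n+i\cT_{f,A_n}$ on $C^\infty_c$. Set
$$F_n=e^{-iB_n/n^2}e^{iq_n/n^2}=e^{in\varphi/2}\,e^{-iH_{A_n}/n^3}\,e^{-in\varphi/2}\,e^{iq_n/n^2}.$$
Then $F_n^{n^2}$ is a product of phases in $\cR$ and of propagators of total duration $1/n$. For $\xi\in C_c^\infty$,
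$$n^2(F_n-I)\xi=-i\int_0^1e^{-isB_n/n^2}\,(B_n-q_n)\,e^{isq_n/n^2}\xi\,ds .$$
The following limits are uniform in $s\in[0,1]$. First, $e^{isq_n/n^2}\xi\to\xi$ in $C^2$ with fixed support, so $(B_n-q_n)e^{isq_n/n^2}\xi\to i\cT_{f,A}\xi$ in $\cH$. Second, $e^{-isB_n/n^2}\to I$ strongly, because $\|B_n\xi'\|=O(n)$ for every $\xi'\in C_c^\infty$. Therefore $n^2(F_n-I)\xi\to\cT_{f,A}\xi$. Proposition~\ref{prop:TK}.2 gives $F_n^{n^2}\to\cL^1_{f,A}$.
\end{proof}

We now define the set $\mathcal D$ of case (Q). Let $\mathcal Z$ be the set of measurable functions of modulus one on $\R^d$, with the metric of $L^1(e^{-|x|}dx)$. Let
$$\mathcal D=\big\{W\in L^\infty(\R^d,\R):\ \{e^{isW}:s\in\R\}\text{ is dense in }\mathcal Z\big\}.$$
This is a dense $G_\delta$ set, by a Baire argument of the kind used for Kronecker sets \cite{Ka}. Indeed, for $z\in\mathcal Z$ and $\varepsilon>0$, consider the set of $W$ such that some $e^{isW}$ is at distance less than $\varepsilon$ from $z$. It is open. To see that it is dense, take any $W_0$ and $s>0$, and write $ze^{-isW_0}=e^{iw}$ with $0\leq w<2\pi$. Then $W=W_0+w/s$ satisfies $e^{isW}=z$ and $\|W-W_0\|_\infty\leq2\pi/s$. Since $\mathcal Z$ is separable, $\mathcal D$ is a countable intersection of such sets.

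\begin{proposition}\label{prop:phases}
In each of the cases {\rm (T), (G), (Q)}, the space $\cP$ contains all real measurable functions. Consequently $\cL^t_f\in\cR^\times$ for every smooth, globally Lipschitz gradient field $f$ and every $t\in\R$.
\end{proposition}

\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:brackets}.3. In cases (T) and (G), it suffices to show that $\cP$ contains a dense subspace of $L^2(M,\R)$, since $\cP$ is stable under almost everywhere limits.

\step{Case (T).} This is the saturation argument of \cite{DN}. Let $\Lambda$ be the set of $k\in\Z^d$ such that $\cos(k\cdot x)$ and $\sin(k\cdot x)$ belong to $\cP$. Let $k,l\in\Lambda$ and $\alpha\in\R$. The real and imaginary parts $\varphi_1,\varphi_2$ of $e^{i(k\cdot x+\alpha)}+e^{il\cdot x}$ belong to $\cP$, and
$$|\nabla\varphi_1|^2+|\nabla\varphi_2|^2=|k|^2+|l|^2+2\,(k\cdot l)\cos\big((k-l)\cdot x+\alpha\big).$$
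Replacing $\alpha$ by $\alpha+\pi$ changes the sign of the last term. Since $\Lambda=-\Lambda$, Lemma~\ref{lem:brackets}.2 shows that $k\pm l\in\Lambda$ whenever $k\cdot l\neq0$.

Subtracting $e_1,\dots,e_{d-1}$ in turn from $(1,\dots,1)$ gives $e_d\in\Lambda$. Hence all the vectors $e_j$ and $2e_j$ are in $\Lambda$. So any nonzero coordinate of an element of $\Lambda$ can be changed by $\pm1$ or $\pm2$ without leaving $\Lambda$. Starting from $(1,\dots,1)$, we obtain $\Lambda=\Z^d$.

\step{Case (G).} By Lemma~\ref{lem:brackets}.3, $\cL^t_a\in\cR^\times$ for every constant vector field $a$. For scalar $\varphi$ we have $\cL^1_a\,e^{i\varphi}\,(\cL^{1}_a)^{-1}=e^{i\varphi(\cdot+a)}$. So $\cP$ contains all translates of the Gaussian. They span a dense subspace of $L^2$, because the Fourier transform of the Gaussian has no zeros.

\step{Case (Q).} Convergence in $\mathcal Z$ implies strong convergence of the multiplication operators. The claim follows from Lemma~\ref{lem:brackets}.1 and the definition of $\mathcal D$.
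\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}\label{sec:radial}

The map $(A,x)\mapsto G_A(x)$ is continuous on $K\times\Omega$, so $G\in\cU$. For a family $L$ we write $\wt L=G^{-1}LG$. We also set
$$\wt\cR=G^{-1}\cR G,\qquad \wt\cR^\times=G^{-1}\cR^\times G .$$
The closed group $\wt\cR^\times$ contains all scalar phases, since they commute with $G$.

Let $\mathfrak l$ be the set of \emph{norm}-continuous families $Z$ of bounded self-adjoint operators such that $e^{itZ}\in\wt\cR^\times$ for all $t\in\R$. Let $\fL=\mathfrak l+i\mathfrak l$. In the Banach algebra $C(K,\mathcal B(\cH))$ we have
$$e^{i(Z+Z')}=\lim_n\big(e^{iZ/n}e^{iZ'/n}\big)^n,\qquad
e^{-[Z,Z']}=\lim_n\big(e^{iZ/n}e^{iZ'/n}e^{-iZ/n}e^{-iZ'/n}\big)^{n^2}.$$
Thus $\fL$ is a norm-closed complex Lie algebra. It is stable under adjoints, and its self-adjoint part is $\mathfrak l$. Moreover,
\begin{equation}\label{eq:Ad}
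Z\in\fL,\quad L\in\wt\cR^\times,\quad LZL^{-1}\text{ norm-continuous}\quad\Longrightarrow\quad LZL^{-1}\in\fL .
\end{equation}
We write $\cH=L^2(M,\C)\otimes\C^r$.

\begin{proposition}\label{prop:scalar}
For every bounded operator $Z$ on $L^2(M,\C)$, the constant family $Z\otimes I$ belongs to $\fL$. In particular, $L\otimes I\in\wt\cR^\times$ for every unitary operator $L$ on $L^2(M,\C)$.
\end{proposition}

\begin{proof}
We identify $L^2(M)$ with $L^2(\R^d_y)$ through the unitary map $\psi\mapsto(\det D\Phi)^{1/2}\,\psi\circ\Phi$.

\step{Step 1: We show that $e^{i\Delta_y/2}\in\wt\cR$.} Let $(D_n\xi)(y)=n^{d/2}\xi(ny)$. In the coordinates $y$, the flow of $X$ is $y\mapsto e^ty$. The parallel transport from $x$ to $x'$ along a trajectory of $X$ in $\Omega$ is $G_A(x')G_A(x)^{-1}$. Hence
$$\cL_X^{\log n}=G\,D_n\,G^{-1}.$$
This family belongs to $\cR^\times$ by Proposition~\ref{prop:phases}.

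On $C_c^\infty(\R^d_y)$, the operator $H_A$ has the form
$$-\sum_{j,k}a_{jk}(y)\partial_j\partial_k+\sum_jb^A_j(y)\partial_j+c^A(y).$$
The $a_{jk}$ are smooth, and $a_{jk}(0)=\delta_{jk}$ because $D\Phi(0)=I$. The coefficients $b_j^A$ and $c^A$ are locally bounded, uniformly in $A\in K$. So for $\xi\in C^\infty_c(\R^d_y)$,
$$n^{-2}D_n^{-1}H_AD_n\xi=-\sum_{j,k}a_{jk}\big(\tfrac yn\big)\partial_j\partial_k\xi+\frac1n\sum_jb_j^A\big(\tfrac yn\big)\partial_j\xi+\frac1{n^2}c^A\big(\tfrac yn\big)\xi\longrightarrow-\Delta_y\xi,$$
uniformly in $A$. Proposition~\ref{prop:TK}.1 only requires $C_c^\infty(\R^d_y)$ to be a core of the limit operator. Together with \eqref{eq:cc}, it gives
$$D_n^{-1}e^{-iH/(2n^2)}D_n\to e^{i\Delta_y/2}\quad\text{in }\cU .$$
The family $\Gamma_n=D_n^{-1}GD_n$ is the multiplication by $G_A(\Phi(y/n))$, so $\Gamma_n\to I$ in $\cU$. Therefore
$$G^{-1}\Big(\cL_X^{-\log n}\,e^{-iH/(2n^2)}\,\cL_X^{\log n}\Big)G=\Gamma_n^{-1}\Big(D_n^{-1}e^{-iH/(2n^2)}D_n\Big)\Gamma_n\longrightarrow e^{i\Delta_y/2}.$$
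Lemma~\ref{lem:semigroup} proves the claim.

\step{Step 2: We show that the Fourier transform $\mathcal F$ in $y$ belongs to $\wt\cR^\times$.} The kernel of the free evolution gives
$$e^{-i|y|^2/2}\,e^{i\Delta_y/2}\,e^{-i|y|^2/2}=e^{-i\pi d/4}\mathcal F .$$
So $\mathcal F\in\wt\cR$, and $\mathcal F^{-1}=\mathcal F^3\in\wt\cR$.

\step{Step 3: Conclusion.} Let $\fL_0$ be the Lie algebra of bounded operators $Z$ on $L^2(\R^d,\C)$ such that $Z\otimes I\in\fL$. If a bounded sequence of self-adjoint operators converges strongly, so do their exponentials. Hence $Z\in\fL_0$ whenever a bounded sequence $Z_n\in\fL_0$ satisfies $Z_n\to Z$ and $Z_n^*\to Z^*$ strongly.

The algebra $\fL_0$ contains all bounded multiplication operators, in particular $e^{ia\cdot y}$ for $a\in\R^d$. By Step 2 and \eqref{eq:Ad}, it contains the translations $\tau_p\xi=\xi(\cdot+p)$. We have
$$[\tau_p,e^{ia\cdot y}]=(e^{ia\cdot p}-1)\,e^{ia\cdot y}\tau_p .$$
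So $e^{ia\cdot y}\tau_p\in\fL_0$ when $a\cdot p\notin2\pi\Z$, and then for all $a,p$ by passing to the limit. The linear span of these operators is an irreducible unital $*$-algebra. By the von Neumann and Kaplansky density theorems, every bounded self-adjoint operator is the strong limit of a bounded sequence of self-adjoint elements of this span. Thus $\fL_0$ contains all bounded operators. The last statement follows because every unitary operator is $e^{iZ}$ for some bounded self-adjoint $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
By Proposition~\ref{prop:scalar}, the family $G(L\otimes I)G^{-1}$ is uniformly STAR on every ensemble. Let $K_n$ be the set of $A\in\cA$ such that $|A|$ and $|DA|$ are bounded almost everywhere by $n$ on $\T^d$, or by $n(1+|x|)^n$ on $\R^d$. These are increasing ensembles, and their union is the class of potentials in the statement. Let $(\psi_j)$ be dense in $\cH$. Choose $T_n\leq1/n$, $u_n$ and $\theta_n$ such that the error on $\psi_1,\dots,\psi_n$ is at most $1/n$ for all $A\in K_n$. This sequence has the required property. Finally, $G_A=I$ if $A\cdot X=0$, because the paths in \eqref{eq:G} are tangent to $X$.
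\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Control of holonomies}

Fix an orthonormal basis $(v_j)_{j\geq1}$ of $L^2(M,\C)$ and let $E_{jk}=\langle\cdot,v_k\rangle v_j$. Define
$$\fB=\{b\in C(K,\Mat_r):\ E_{12}\otimes b\in\fL\}.$$
Any orthonormal pair $(v,v')$ is the image of $(v_1,v_2)$ under a unitary operator. So Proposition~\ref{prop:scalar} and \eqref{eq:Ad} give, for every $b\in C(K,\Mat_r)$,
\begin{equation}\label{eq:dist}
\mathrm{dist}\big((\langle\cdot,v'\rangle v)\otimes b,\ \fL\big)=\mathrm{dist}\big(E_{12}\otimes b,\ \fL\big).
\end{equation}

\begin{lemma}\label{lem:B}
The set $\fB$ is a unital $C^*$-subalgebra of $C(K,\Mat_r)$. Moreover $E_{jk}\otimes b\in\fL$ for all $j,k\geq1$ and all $b\in\fB$.
\end{lemma}

\begin{proof}
The set $\fB$ is a closed subspace, and it contains $I$ by Proposition~\ref{prop:scalar}. By \eqref{eq:dist}, the operator $E_{12}$ in its definition can be replaced by any $E_{jk}$ with $j\neq k$. The identities
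$$(E_{12}\otimes b)^*=E_{21}\otimes b^*,\qquad[E_{12}\otimes b,\,E_{23}\otimes b']=E_{13}\otimes bb'$$
show that $\fB$ is a $C^*$-algebra.

For the diagonal terms, we may assume that $b\in\fB$ is self-adjoint. For $k\neq j$,
$$(E_{jj}-E_{kk})\otimes b=[E_{jk}\otimes b,\,E_{kj}\otimes I]\in\mathfrak l .$$
As $k\to\infty$, $e^{it(E_{jj}-E_{kk})\otimes b}\to e^{itE_{jj}\otimes b}$ in $\cU$. Hence $E_{jj}\otimes b\in\mathfrak l$.
\end{proof}

\begin{lemma}\label{lem:hol}
Let $\gamma(s)=x+sa$, $s\in[0,1]$, be a segment in $M$ with $|a|<1$ and with endpoints $x,x'\in\Omega$. Then $\fB$ contains the function
$$b_\gamma(A)=G_A(x)^{-1}\,h_A(\gamma)^{-1}\,G_A(x').$$
\end{lemma}

\begin{proof}
The ball $B(x,3)$ is embedded in $M$ and its complement has positive measure, since $3<\pi$. Choose $\varphi\in C_c^\infty(B(x,3),\R)$ such that $f=\nabla\varphi$ equals $a$ on $B(x,2)$. Let $\cL^1_{f,0}$ be the operator \eqref{eq:flow} with $A=0$. By Propositions~\ref{prop:phases} and~\ref{prop:scalar}, the family
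$$w=\big(G^{-1}\cL^1_fG\big)\,(\cL^1_{f,0})^{-1}$$
belongs to $\wt\cR^\times$. By \eqref{eq:flow}, it is the multiplication by
$$w_A(z)=G_A(z)^{-1}\,h_A(\gamma_{z,1})^{-1}\,G_A(\phi^1_f(z)).$$
We have $w_A(z)=I$ almost everywhere outside $B(x,3)$, and $w_A(x)=b_\gamma(A)$. Since $x,x'\in\Omega$, the map $(A,z)\mapsto w_A(z)$ is continuous for $A\in K$ and $z$ near $x$.

Let $v'$ be a unit vector that vanishes on $B(x,3)$. Let $v$ be a unit vector supported in $B(x,\delta)$, with $\delta$ small, and let $E=\langle\cdot,v'\rangle v$. Then
$$w\,(E\otimes I)\,w^{-1}=w\,(E\otimes I).$$
This family is norm-continuous, so it belongs to $\fL$ by \eqref{eq:Ad}. Its distance to $E\otimes b_\gamma$ is at most
$$\sup_{A\in K,\ |z-x|\leq\delta}|w_A(z)-w_A(x)|,$$
which tends to $0$ with $\delta$. By \eqref{eq:dist}, $\mathrm{dist}(E_{12}\otimes b_\gamma,\fL)=0$.
\end{proof}

Call a triple $(A,A',Y)\in K\times K\times\Mat_r$ a \emph{relation} if
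$$b(A')\,Y=Y\,b(A)\qquad\text{for all }b\in\fB .$$

\begin{lemma}\label{lem:rel}
If $(A,A',Y)$ is a relation, then the function $g=G_{A'}YG_A^{-1}$ extends from $\Omega$ to an intertwiner from $A$ to $A'$.
\end{lemma}

\begin{proof}
For $\gamma$ as in Lemma~\ref{lem:hol}, the identity $b_\gamma(A')Y=Yb_\gamma(A)$ reads
\begin{equation}\label{eq:par}
g(x')=h_{A'}(\gamma)\,g(x)\,h_A(\gamma)^{-1}.
\end{equation}
For fixed $x\in\Omega$, the right-hand side is a continuous function of $x'\in B(x,1)$. These balls cover $M$ and $\Omega$ is dense. So $g$ extends continuously to $M$, and \eqref{eq:par} holds for all segments of length less than $1$. Differentiating along segments parallel to the axes gives \eqref{eq:int}. The partial derivatives of $g$ are then continuous, so $g\in C^1$.
\end{proof}

\subsection{A Stone--Weierstrass argument}

The next lemma is a classical property of unital $C^*$-subalgebras of $C(K,\Mat_r)$. For $r=1$ it is the usual Stone--Weierstrass theorem. For general $r$ we deduce it from the following theorem of Kaplansky, see \cite[\S11.1]{Di}.

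\begin{quote}
Let $\mathfrak C$ be a $C^*$-algebra whose irreducible representations are finite-dimensional, and let $\fB\subset\mathfrak C$ be a $C^*$-subalgebra. Suppose that the irreducible representations of $\mathfrak C$ remain irreducible on $\fB$, and that inequivalent ones remain inequivalent. Then $\fB=\mathfrak C$.
\end{quote}

\begin{lemma}\label{lem:SW}
Let $c\in C(K,\Mat_r)$ satisfy $c(A')Y=Yc(A)$ for every relation $(A,A',Y)$. Then $c\in\fB$.
\end{lemma}

\begin{proof}
Let $\mathfrak C$ be the set of such functions $c$. If $(A,A',Y)$ is a relation, so is $(A',A,Y^*)$. Hence $\mathfrak C$ is a $C^*$-algebra, and it contains $\fB$.

The irreducible representations of $C(K,\Mat_r)$ are the evaluations at points of $K$. By the extension theorem for representations \cite[2.10.2]{Di}, every irreducible representation of $\mathfrak C$ is therefore equivalent to one of the form $c\mapsto c(A)|_E$. Here $A\in K$, and $E\subset\C^r$ is an invariant subspace.

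Take two such representations, given by $(A,E)$ and $(A',E')$. Let $Y:E\to E'$ intertwine their restrictions to $\fB$. Extend $Y$ by zero on the invariant subspace $E^\perp$. Then $(A,A',Y)$ is a relation, so $Y$ also intertwines the two representations of $\mathfrak C$. By Schur's lemma, the hypotheses of Kaplansky's theorem hold.
\end{proof}

\subsection{Approximation of covariant contractions}

\begin{proposition}\label{prop:contr}
Let $C=(C_A)_{A\in K}$ be a continuous covariant family with $\|C_A\|\leq1$. There is a sequence $L^n\in\cR$ such that, for every compact set $\Sigma\subset\cH$,
\begin{equation}\label{eq:weak}
\sup_{A\in K}\ \sup_{\psi,\psi'\in\Sigma}\big|\langle(L^n_A-C_A)\psi,\psi'\rangle\big|\longrightarrow0 .
\end{equation}
\end{proposition}

\begin{proof}
Define $c_{jk}\in C(K,\Mat_r)$ by $(E_{jj}\otimes I)\,\wt C\,(E_{kk}\otimes I)=E_{jk}\otimes c_{jk}$.

\step{Step 1: We show that $c_{jk}\in\fB$.} Let $(A,A',Y)$ be a relation. By Lemma~\ref{lem:rel} and covariance,
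$$C_{A'}\,G_{A'}YG_A^{-1}=G_{A'}YG_A^{-1}\,C_A .$$
This means $\wt C_{A'}(I\otimes Y)=(I\otimes Y)\wt C_A$. Hence $c_{jk}(A')Y=Yc_{jk}(A)$, and Lemma~\ref{lem:SW} applies.

\step{Step 2: Unitary dilation.} The matrix $c=(c_{jk})_{j,k\leq n}$ is a contraction in the $C^*$-algebra $\Mat_n(\fB)$. Following Halmos \cite{Ha}, set
$$R(t)=\begin{pmatrix}tc&-(1-t^2cc^*)^{1/2}\\(1-t^2c^*c)^{1/2}&tc^*\end{pmatrix},\qquad t\in[0,1].$$
This is a norm-continuous path of unitary elements of $\Mat_{2n}(\fB)$, and $R(0)$ is joined to the identity by rotations. So $R(1)$ is a finite product of exponentials $e^{iZ}$ with $Z\in\Mat_{2n}(\fB)$ self-adjoint. By Lemma~\ref{lem:B}, each operator $\sum_{j,k}E_{jk}\otimes Z_{jk}$ belongs to $\mathfrak l$.

Let $\wt L^n$ act as $R(1)$ on $\mathrm{span}(v_1,\dots,v_{2n})\otimes\C^r$, and as the identity on the orthogonal complement. We have shown that $\wt L^n\in\wt\cR^\times$. Hence $L^n=G\wt L^nG^{-1}\in\cR$.

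\step{Step 3: Convergence.} Let $\Pi_n=\sum_{j\leq n}E_{jj}\otimes I$. By construction, $\Pi_n(\wt L^n-\wt C)\Pi_n=0$ and $\|\wt L^n-\wt C\|\leq2$. Moreover $\Pi_n\to I$ uniformly on the compact set $\{G_A^{-1}\psi:A\in K,\ \psi\in\Sigma\}$. This gives \eqref{eq:weak}.
\end{proof}

For unit vectors $\psi,\psi'$ we have $\|L^n_A\psi-\psi'\|^2=2\,\mathrm{Re}\langle\psi'-L^n_A\psi,\psi'\rangle$. So \eqref{eq:weak} implies
\begin{equation}\label{eq:strong}
\|L^n_A\psi-\psi'\|^2\leq2\,\|C_A\psi-\psi'\|+o(1),
\end{equation}
uniformly for $A\in K$ and for $\psi,\psi'$ in any compact subset of the unit sphere.

We can now prove (iii)$\Rightarrow$(i) in Theorem~\ref{thm:main}. Apply Proposition~\ref{prop:contr} to $C=L$. For a unit vector $\psi$, the set $\{L_A\psi:A\in K\}$ is compact. So \eqref{eq:strong} with $\psi'=L_A\psi$ shows that $L^n\to L$ in $\cU$. Since $\cR$ is closed, $L\in\cR$. \qed

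\section{Proofs of Theorems~\ref{thm:states} and~\ref{thm:bundles}}\label{sec:states}

In this section $r=1$. Two potentials are gauge equivalent if and only if $h_A(\gamma)=h_{A'}(\gamma)$ for all loops $\gamma$. So $\sim$ is a closed equivalence relation on $K$, and $K/\!\sim$ is compact Hausdorff. Let $\pi:K\to K/\!\sim$ be the projection.

A gauge transformation $g$ from $A$ to $A'$ satisfies \eqref{eq:par} along every path. Hence
\begin{equation}\label{eq:g}
g=g(0)\,G_{A'}G_A^{-1}\quad\text{on }\Omega .
\end{equation}
It follows that a family $C$ is covariant if and only if $\wt C_A$ depends only on $\pi(A)$. If $P$ is a norm-continuous covariant family of orthogonal projections of finite rank, then $\wt P$ is also norm-continuous and descends to $K/\!\sim$. Its ranges form the bundle $\mathcal E(P)$.

In both theorems, (i)$\Rightarrow$(ii) is trivial.

\subsection{Families of states}

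\begin{proof}[Proof of Theorem~\ref{thm:states}]
The propagators are unitary and covariant, so $\langle g\psi_A,\psi_{A'}\rangle$ is conserved by the evolution. It is also unchanged by a common phase. This proves (ii)$\Rightarrow$(iii).

Assume (iii), and let $\wt\psi^j_A=G_A^{-1}\psi^j_A$. By \eqref{eq:g},
$$\langle\wt\psi^0_A,\wt\psi^0_{A'}\rangle=\langle\wt\psi^1_A,\wt\psi^1_{A'}\rangle\qquad\text{whenever }A\sim A' .$$
So for each class $\kappa\in K/\!\sim$ there is a partial isometry $S_\kappa$ of $\cH$ such that $S_\kappa\wt\psi^0_A=\wt\psi^1_A$ for all $A\in\kappa$.

Let $\delta>0$. The set $\{A\in K:\|S_\kappa\wt\psi^0_A-\wt\psi^1_A\|\geq\delta\}$ is compact and disjoint from $\kappa$. The complement $O_\kappa$ of its image under $\pi$ is therefore an open neighbourhood of $\kappa$. Take a continuous partition of unity $(\rho_l)$ subordinate to a finite subcover $(O_{\kappa_l})$, and define $C$ by
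$$\wt C_A=\sum_l\rho_l(\pi(A))\,S_{\kappa_l}.$$
This is a continuous covariant family of contractions, and $\|C_A\psi^0_A-\psi^1_A\|<\delta$ for all $A\in K$. By \eqref{eq:strong}, some $L\in\cR$ satisfies
$$\sup_{A\in K}\|L_A\psi^0_A-\psi^1_A\|^2\leq3\delta .$$
The family $L$ is approximated, up to a common phase, by propagators of arbitrarily small duration, uniformly on the compact set $\psi^0(K)$. Since $\delta$ is arbitrary, (i) follows.
\end{proof}

\subsection{Families of projections}

\begin{proof}[Proof of Theorem~\ref{thm:bundles}]
Assume (ii), and write $U=U(T,u)$. The strict inequality shows that $P^1_A$ is injective on the range of $U_AP^0_AU_A^{-1}$. So $\wt P^1_A\wt U_A$ maps the range of $\wt P^0_A$ bijectively onto that of $\wt P^1_A$. This map is continuous in $A$ and depends only on $\pi(A)$, by Proposition~\ref{prop:wp}. It is therefore a bundle isomorphism, which proves (iii).

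Assume (iii). By polar decomposition, there is an isometric isomorphism from $\mathcal E(P^0)$ to $\mathcal E(P^1)$. Extend it by zero on the orthogonal complement of each fibre, and conjugate by $G$. We obtain a continuous covariant family $C$ with $C_A^*C_A=P^0_A$ and $C_AC_A^*=P^1_A$.

The unit vectors in the ranges of the $P^0_A$ and $P^1_A$, for $A\in K$, form a compact set. Apply \eqref{eq:strong} to unit vectors $\psi$ in the range of $P^0_A$, with $\psi'=C_A\psi$. This gives $\sup_A\|(L^n_A-C_A)P^0_A\|\to0$. Hence
$$\sup_{A\in K}\|L^n_AP^0_A(L^n_A)^{-1}-P^1_A\|\leq2\sup_{A\in K}\|(L^n_A-C_A)P^0_A\|\longrightarrow0 .$$
Each $L^n\in\cR$ is approximated, up to a common phase, by propagators of arbitrarily small duration, uniformly on the same compact set. This proves (i).
\end{proof}

\end{document}
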